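\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bM}{\mathbf M}
\newcommand{\bF}{\mathbf F}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}

\title{Stationary subspace analysis with a fixed number of regimes: eigenvalue approximation and NP-hardness of the same order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stationary subspace analysis (SSA) asks for the largest number $d$ of jointly stationary linear combinations of a $p$-vector time series. We determine, up to an absolute constant, how well $d$ can be approximated in polynomial time in the worst case. The observations are independent, Gaussian and of mean zero. Their bounded covariance varies along a fixed number $m$ of known functions of time, as it does with $m+1$ known regimes. From $T\geq Cp$ observations, a procedure based on symmetric eigenvalue problems finds, with high probability, at least $d/(m+1)-1$ combinations that are jointly stationary up to an error of order $\sqrt{p/T}$. Our main result is a converse. There is an absolute constant $c>0$ such that, for every $m\geq3$, no polynomial-time procedure achieves a factor better than $1+cm$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with polynomially many observations and an error tolerance that does not shrink with $p$. Under the same assumption, the existence of a common stationary subspace cannot be tested efficiently, even when the local dimensions are known to agree.
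\end{abstract}

\section{Introduction}\label{s:intro}

This work determines how much is lost when stationary subspace analysis (SSA) has to be carried out in polynomial time. We consider the varying covariance (VC) model
\begin{equation}\label{e:vc}
X_t=A\Big(\frac tT\Big)Y_t,\qquad t=1,\ldots,T,
\end{equation}
where the $p$-vectors $Y_t$ are i.i.d.\ with mean zero and identity covariance. Put $A^2(u)=A(u)A(u)'$ and $M(u)=A^2(u)-\int_0^1A^2(v)dv$. The stationary dimension $d$ is the largest rank of a matrix $B$ such that $B'M(u)B=0$ for all $u$. The columns of such a $B$ span a stationary subspace.

SSA originates with von B\"unau et al.\ (2009), who split the sample into epochs and minimized a nonconvex divergence between them. Sundararajan and Pourahmadi (2018) minimized a frequency domain criterion instead. Eigenvalue methods are available when the stationary and nonstationary sources are uncorrelated (Hara et al.\ (2012), Flumian et al.\ (2024)), since the problem then reduces to the linear equations $M(u)B=0$. Kir\'aly et al.\ (2012) gave an algebraic solution for sufficiently many generic epochs.

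Sundararajan, Pipiras and Pourahmadi (2021) sought a solution free of optimization for the general model \eqref{e:vc}. They showed that at a single time $u$, the local dimension $d(u)$ is determined by the signs of the eigenvalues of $M(u)$. Their global tests assume that one subspace of this dimension works for all $u$, and they left open how to test that assumption. Their theory is for fixed $p$. It is thus natural to ask how much eigenvalues reveal about $d$ without the assumption, and whether another efficient method could reveal more as $p$ grows.

The answers depend on the number $m$ of matrices needed to span the family $M(u)$. For a covariance with $m+1$ regimes, $m$ matrices suffice. Our contributions are as follows. First, eigenvalue signs determine $d+1$ within a factor $m+1$, provided that they are examined over the whole span. A corresponding subspace can be estimated efficiently (Theorem \ref{t:upper}). Second, and this is the main result, the loss of a factor of order $m$ is unavoidable. For each fixed $m\geq3$, it is NP-hard under randomized reductions to decide whether the eigenvalue count equals $d$ or exceeds it by a factor of at least $1+cm$ (Theorem \ref{t:hard}). Here $c>0$ is a small absolute constant. Hardness thus begins at four regimes; with three, classical algebra gives $d$ to within one. Third, the hardness survives perturbations whose size does not depend on $p$. It therefore applies to Gaussian data, and in particular to the open testing problem above. Exhaustive search solves the separated form of that problem with $O(p)$ observations, but no efficient test does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{t:stat}). The lower bounds concern the worst case over models.

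In algebraic terms, $d$ is the largest dimension of a common totally isotropic subspace of $m$ quadratic forms. The closest hardness result known to us is that of Bei et al.\ (2021) for alternating forms. They encode independent sets of a graph with one matrix per edge, so that $m$ grows with $p$. For fixed $m$, by contrast, Barvinok (1993) decides whether $d\geq1$ in polynomial time. The classification of triples of symmetric matrices is wild (Belitskii et al.\ (2005)), but this does not itself give computational hardness. A factor linear in $m$ also has no direct counterpart for graphs, since independent sets in graphs of degree $\Delta$ can be approximated within $o(\Delta)$ (Halperin (2002)). We obtain the linear factor by cutting the matrices into pieces of low rank and restricting them to a random subspace.

The paper is organized as follows. Section \ref{s:model} fixes the model. Section \ref{s:upper} gives the eigenvalue procedure. Section \ref{s:hard} establishes the hardness result, and Section \ref{s:stat} draws its statistical consequences. Section \ref{s:concl} concludes. Two technical proofs are deferred to Appendix \ref{s:proofs}.

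\section{Model of interest and its stationary dimension}\label{s:model}

We write $|x|$ for the Euclidean norm, $|x|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $P_{\mc U}$ for the orthogonal projection onto a subspace $\mc U$. The model \eqref{e:vc} is studied under the following assumptions.
\begin{itemize}
\item[(Y)] The vectors $Y_t$ are i.i.d.\ $N(0,I_p)$.
\item[(A)] For all $u$, $\|A^2(u)\|\leq2$ and $M(u)=\sum_{k=1}^m\phi_k(u)M_k$ with unknown symmetric matrices $M_k$.
\item[(B)] The basis $\phi=(\phi_1,\ldots,\phi_m)$ is known and does not depend on $p$. Its functions are bounded, Riemann integrable with integral zero, linearly independent in $L^2(0,1)$, and computable at rational points in polynomial time.
\end{itemize}
For example, if the covariance is constant on each of $m+1$ given intervals with rational endpoints, one takes the centered indicators of $m$ of them. Trigonometric bases give smooth models.

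Exact stationarity cannot be verified from data, so we introduce a tolerance.

\begin{definition}
Let $\bM=(M_1,\ldots,M_m)$ be symmetric matrices and $\eta\geq0$. A subspace $\mc U$ is \emph{$\eta$-null} for $\bM$ if
\[
|x'M_ky|\leq\eta|x||y|,\qquad x,y\in\mc U,\quad k=1,\ldots,m.
\]
It is \emph{null} if it is $0$-null. The largest dimension of an $\eta$-null subspace is denoted by $d(\bM;\eta)$, and $d(\bM)=d(\bM;0)$.
\end{definition}

Under (A) and (B), the stationary dimension is $d=d(\bM)$. By compactness of the Grassmannian, for any fixed $\bM$,
\begin{equation}\label{e:compact}
d(\bM;\eta)=d(\bM)\quad\text{for all sufficiently small }\eta.
\end{equation}
For a single matrix $M$ with $d_0$ zero, $d_+$ positive and $d_-$ negative eigenvalues, $d(M)$ is the pseudo nullity of Sundararajan et al.\ (2021). Their Proposition 3.1 gives
\begin{equation}\label{e:inertia}
d(M)=d_0+\min(d_+,d_-)=p-\max(d_+,d_-).
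\end{equation}
The local dimension is $d(u)=d(M(u))$. The best upper bound on $d(\bM)$ obtained by applying \eqref{e:inertia} within the span is
\[
w(\bM)=\min_{v\in\RR^m}d\Big(\sum_{k=1}^mv_kM_k\Big).
\]

\section{Eigenstructure-based estimation of stationary subspace}\label{s:upper}

In this section we construct approximately stationary combinations one at a time. The search directions are those of the second-order arguments for quadratic maps in Agrachev and Sachkov (2004, Chapter 20). The iteration is that of Frank and Wolfe (1956).

\subsection{The procedure}

The input consists of symmetric matrices $\widehat M_1,\ldots,\widehat M_m$ of norm at most $\Lambda$, and a number $\tau>0$. Put $q(x)=(x'\widehat M_kx)_{k\leq m}$. Suppose that $x_1,\ldots,x_r$ have been found, starting with $r=0$.
\begin{enumerate}
\item Let $\mc H$ be the orthogonal complement of all the vectors $x_i$ and $\widehat M_kx_i$. If $\mc H=\{0\}$, stop. Otherwise choose a unit vector $x\in\mc H$.
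\item Let $v$ be $q(x)$ minus its nearest point in $[-\tau,\tau]^m$. If $|v|\leq\tau$, set $x_{r+1}=x$, increase $r$ by one and return to Step 1.
\item Let $\mc H_x$ consist of the vectors in $\mc H$ orthogonal to $x$ and to all $\widehat M_kx$. If $\mc H_x=\{0\}$, stop. Otherwise let $y$ minimize $y'(\sum_kv_k\widehat M_k)y$ over unit vectors of $\mc H_x$; this is an eigenvalue problem. If the minimum exceeds $\tau|v|_1$, stop.
\item Replace $x$ by $\sqrt{1-\gamma}\,x+\sqrt\gamma\,y$, where $\gamma=|v|^2/(4m\Lambda^2)$, and return to Step 2.
\end{enumerate}
The output is the span $\widehat{\mc B}$ of $x_1,\ldots,x_r$.

\begin{proposition}\label{p:alg}
The procedure stops after at most $p(1+4m\Lambda^2/\tau^2)$ eigenvalue problems. If $\|\widehat M_k-M_k\|\leq\tau$ for all $k$, then $\widehat{\mc B}$ is $3\tau$-null for $\bM$ and
\[
w(\bM)\leq(m+1)(\dim\widehat{\mc B}+1).
\]
\end{proposition}

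\begin{proof}
For unit vectors $x$, we have $|v|\leq|q(x)|\leq\sqrt m\Lambda$, so that $\gamma\leq1/4$. Since $y\in\mc H_x$, Step 4 produces a unit vector of $\mc H$ at which $q$ equals $(1-\gamma)q(x)+\gamma q(y)$. Moreover, $v'q(x)=|v|^2+\tau|v|_1$ and $v'q(y)\leq\tau|v|_1$. Hence
\[
|v_{\rm new}|^2\leq|v+\gamma(q(y)-q(x))|^2\leq|v|^2-2\gamma|v|^2+4m\Lambda^2\gamma^2=(1-\gamma)|v|^2.
\]
Thus $|v|^{-2}$ increases by at least $1/(4m\Lambda^2)$ with each update. At most $p$ vectors are attempted, which gives the first claim.

The vectors $x_i$ are orthonormal, $x_i'\widehat M_kx_j=0$ for $i\neq j$, and $|x_i'\widehat M_kx_i|\leq2\tau$. Therefore $\widehat{\mc B}$ is $3\tau$-null for $\bM$. Both $\mc H$ and $\mc H_x$ have codimension at most $(m+1)(r+1)$. If the procedure stops because one of them is trivial, then $w(\bM)\leq p\leq(m+1)(r+1)$. Otherwise $\sum_kv_kM_k$ is positive definite on $\mc H_x$, and \eqref{e:inertia} gives the same bound on $w(\bM)$.
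\end{proof}

If the errors are at most $\tau/2$, the conclusions have a margin that is polynomial in $\tau$. The linear algebra can then be carried out by backward stable methods with polynomially many bits.

\subsection{Implications for stationary subspace and its dimension}

Taking $\widehat M_k=M_k$ and $\tau$ small, and using \eqref{e:compact}, yields a relation between local and global dimensions.

\begin{corollary}\label{c:lg}
For any $m$ symmetric matrices, $d(\bM)\leq w(\bM)\leq(m+1)(d(\bM)+1)$.
\end{corollary}

\begin{remark}\label{r:two}
For $m=1$, we have $d(\bM)=w(\bM)$. For $m=2$, two classical results give $w(\bM)\leq d(\bM)+1$. By Amer (1976), $d(\bM)$ equals the largest dimension of a null subspace of $M_1+sM_2$ over the field $\RR(s)$. By Witt (1937), a nondegenerate form over $\RR(s)$ in at least three variables has a nontrivial zero if it is indefinite at all but finitely many real $s$. The anisotropic part of $M_1+sM_2$ therefore has dimension at most two, or is definite at infinitely many real $s$. Specializing $s$ gives the inequality.
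\end{remark}

We now turn to data. Let $f_t=(1,\phi_1(t/T),\ldots,\phi_m(t/T))'$ and $\Psi_T=T^{-1}\sum_tf_tf_t'$. By (B), $\Psi_T$ converges to an invertible matrix. For large $T$, write $\Psi_T^{-1}f_t=(a_{0,t},\ldots,a_{m,t})'$ and consider the least squares estimators
\[
\widehat M_k=\frac1T\sum_{t=1}^Ta_{k,t}X_tX_t',\qquad k=1,\ldots,m.
\]

\begin{theorem}\label{t:upper}
Assume (Y), (A) and (B). There is a constant $C$ depending only on $\phi$ such that, for $T\geq Cp$ and $\tau=C\sqrt{p/T}$, the following holds with probability at least $1-2me^{-p}$. The procedure solves $O(T)$ eigenvalue problems and returns a $3\tau$-null subspace for $\bM$ of dimension at least $d/(m+1)-1$.
\end{theorem}

\begin{proof}
The weights $a_{k,t}$ are bounded in terms of $\phi$, and $\EE\widehat M_k=M_k$. In particular, $\|M_k\|$ is bounded in terms of $\phi$. For a unit vector $x$, the quantity $x'(\widehat M_k-M_k)x$ is an average of independent centered variables with bounded subexponential norms. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^p$ points give
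\begin{equation}\label{e:rate}
\max_k\|\widehat M_k-M_k\|\leq\tau/2
\end{equation}
with the stated probability. Apply Proposition \ref{p:alg} with a constant $\Lambda$.
\end{proof}

\section{Hardness of the global dimension}\label{s:hard}

We show here that the order of the factor in Theorem \ref{t:upper} cannot be improved efficiently. Section \ref{s:base} produces a fixed relative gap with a bounded number of matrices. Section \ref{s:three} reduces their number to three. Section \ref{s:amp} enlarges the gap to order $m$. The steps are combined in Section \ref{s:main}.

\subsection{A bounded number of matrices}\label{s:base}

We use the following form of the PCP theorem of Arora et al.\ (1998), found in Feige (1998). Consider Boolean formulas in conjunctive normal form in which each clause involves three distinct variables and each variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

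Form a graph $G$ with one vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or contradict each other. Its $n$ vertices are partitioned into triangles, and its degrees are at most $6$. Its independence number $\alpha(G)$ is the largest number of clauses that can be satisfied together. Hence, for an absolute constant $\delta$ with $1/\delta\geq12$ an integer, it is NP-hard to distinguish
\begin{equation}\label{e:gap}
\alpha(G)=n/3\qquad\text{from}\qquad\alpha(G)\leq(1/3-4\delta)n.
\end{equation}
By taking disjoint copies, we may assume that $n$ is large and divisible by any fixed integer.

Let $N=n^2$, and index the coordinates of $\RR^N$ by pairs $(v,i)$, where $v$ is a vertex and $1\leq i\leq n$. Define $F_1$ to have entry $1/2$ at $((u,i),(v,i))$ when $u\neq v$ belong to the same clause, and zero elsewhere. Then $F_1$ has eigenvalue $1$ on a subspace $\mc P$ of dimension $N/3$, and eigenvalue $-1/2$ on $\mc P^\perp$. The next result is proved in Appendix \ref{s:proof-base}.

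\begin{proposition}\label{p:base}
There are absolute constants $K\geq2$ and $\epsilon\in(0,\delta]$ with the following property. For large $n$, one can sample rational symmetric matrices $F_2,\ldots,F_K$ in polynomial time so that, with probability at least $0.95$, the tuple $\bF=(F_1,\ldots,F_K)$ satisfies:
\begin{itemize}
\item[(i)] $\|F_k\|\leq1$ for all $k$;
\item[(ii)] some coordinate subspace of dimension $n\alpha(G)$ is null for $\bF$;
\item[(iii)] $d(\bF;\epsilon)\leq n\alpha(G)+\delta N$.
\end{itemize}
\end{proposition}

On this event, and with $D=(1/3-3\delta)N$, the two cases in \eqref{e:gap} become, respectively:
\begin{itemize}
\item[(S)] $\bF$ has a null coordinate subspace of dimension $N/3$;
\item[(U)] $d(\bF;\epsilon)\leq D$.
\end{itemize}

\subsection{Reduction to three matrices}\label{s:three}

In this subsection, $\bF=(F_1,\ldots,F_K)$ is any tuple of symmetric $N\times N$ matrices of norm at most one. Write a vector of $\RR^{(4K-1)N}$ in blocks of length $N$ as
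\begin{equation}\label{e:blocks}
z=(b_{2K-1},\ldots,b_1,a_1,\ldots,a_{2K}).
\end{equation}
Define symmetric matrices $\bQ=(Q_1,Q_2,Q_3)$, each of norm at most one, by
\begin{equation}\label{e:Q}
z'Q_1z=2\sum_{i=1}^{2K-1}b_i'a_i,\quad
z'Q_2z=2\sum_{i=1}^{2K-1}b_i'a_{i+1},\quad
z'Q_3z=2\sum_{k=1}^{K}a_k'F_ka_{2K+1-k}.
\end{equation}

\begin{proposition}\label{p:three}
We have $d(\bQ)=(2K-1)N+d(\bF)$. Moreover, for each $\rho\in(0,1)$, there is $\eta>0$ depending only on $K$ and $\rho$ such that
\begin{equation}\label{e:three}
d(\bQ;\eta)\leq(2K-1)N+d(\bF;\rho)+\rho N.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{s:proof-three}. The equality shows that every problem of the form (A) can be embedded in one with four regimes.

\subsection{Amplification of the gap}\label{s:amp}

We return to a fixed tuple $\bF$ with the properties in Proposition \ref{p:base}. Let $h\geq2$ divide $N$. Partition the coordinates into $h$ groups of size $s=N/h$, with coordinate projections $\Pi_1,\ldots,\Pi_h$, and put
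\begin{equation}\label{e:split}
F_{kj}=\tfrac12(\Pi_jF_k+F_k\Pi_j),\qquad k\leq K,\quad j\leq h.
\end{equation}
These matrices have norm at most one and rank at most $2s$, and $\sum_jF_{kj}=F_k$. A coordinate subspace is invariant under each $\Pi_j$. If it is null for $\bF$, it is therefore null for all the $F_{kj}$.

The reason for the splitting is that a matrix of rank $2s$ sees a subspace only through $O(s^2)$ parameters. All $Kh$ matrices together see only $O(N^2/h)$ parameters. The next lemma makes this precise. Its form is modeled on the container theorems for independent sets of Balogh et al.\ (2015) and Saxton and Thomason (2015).

\begin{lemma}\label{l:cont}
Suppose that (U) holds, and let $0<\theta\leq1$. There is a family of at most $(3/\theta)^{3KN^2/h}$ subspaces of $\RR^N$, each of dimension at most $D$, with the following property. If $\mc U$ is $\epsilon\theta^2/(2h)$-null for all the $F_{kj}$, then some member $\mc C$ of the family satisfies
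\begin{equation}\label{e:close}
\operatorname{dist}(x,\mc C)\leq8\epsilon^{-1}\theta h\sqrt{Kh}\;|x|,\qquad x\in\mc U.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mc E_{kj}$ be the range of $F_{kj}$. Consider the projections $P_{\mc E_{kj}}-P_{\mc W}$, where $\mc W\subseteq\mc E_{kj}$ is $\epsilon/(2h)$-null for $F_{kj}$. They lie in the unit ball of the space of symmetric operators on $\mc E_{kj}$, whose dimension is at most $s(2s+1)\leq3s^2$. By the volume bound, this set of projections contains a $\theta$-net in operator norm with at most $(3/\theta)^{3s^2}$ elements.

Choose a net element $R_{kj}=P_{\mc E_{kj}}-P_{\mc W_{kj}}$ for each pair $(k,j)$. Put $R=\sum_{k,j}R_{kj}$ and $\kappa=\epsilon/(4h)$. Let $\mc C$ be spanned by the eigenvectors of $R$ with eigenvalues at most $\kappa^2$. The family consists of all these subspaces, and its size is as stated.

For unit vectors $x,y\in\mc C$, we have $|R_{kj}x|^2\leq x'Rx\leq\kappa^2$, and similarly for $y$. Since $F_{kj}=P_{\mc E_{kj}}F_{kj}P_{\mc E_{kj}}$, it follows that
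\[
|x'F_{kj}y|\leq|(P_{\mc W_{kj}}x)'F_{kj}P_{\mc W_{kj}}y|+2\kappa\leq\epsilon/h.
\]
Summing over $j$ shows that $\mc C$ is $\epsilon$-null for $\bF$. Thus $\dim\mc C\leq D$.

Now take $\mc U$ as in the statement and fix $(k,j)$. Let $\mc W$ be spanned by the left singular vectors of $P_{\mc E_{kj}}|_{\mc U}$ with singular values at least $\theta$. Each $y\in\mc W$ equals $P_{\mc E_{kj}}x$ for some $x\in\mc U$ with $|x|\leq|y|/\theta$. Hence $\mc W$ is $\epsilon/(2h)$-null for $F_{kj}$. Also, $P_{\mc E_{kj}}-P_{\mc W}$ has norm at most $\theta$ on $\mc U$, so its nearest net element $R_{kj}$ has norm at most $2\theta$ there. For the resulting $\mc C$ and all $x\in\mc U$,
\[
\kappa^2\operatorname{dist}(x,\mc C)^2\leq x'Rx\leq4Kh\theta^2|x|^2.
\]
This is \eqref{e:close}.
\end{proof}

We next impose $D+\delta N$ random linear equations. They leave $2\delta N$ dimensions of the null subspace in case (S). In case (U), they remove almost all of every subspace in the family. Random equations were used to thin out solution sets by Valiant and Vazirani (1986). Here we need the following estimate.

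\begin{lemma}\label{l:rand}
Let $\Xi$ have $D+\delta N$ rows and independent $N(0,1/N)$ entries. Fix a subspace $\mc C$ of its domain with $\dim\mc C\leq D$, an integer $r\geq1$ and $0<\psi\leq1/2$. Consider the event that $\|\Xi\|\leq3$ and $\ker\Xi$ contains an $r$-dimensional subspace whose unit vectors all lie within $\psi$ of $\mc C$. Its probability is at most $45^{Nr}\psi^{\delta Nr}$.
\end{lemma}

\begin{proof}
For $x$ in such a subspace and $y=P_{\mc C}x$, we have $|y|\geq|x|/2$ and $|\Xi y|\leq3\psi|x|\leq6\psi|y|$. Hence $\|\Xi Z\|\leq6\psi$ for some isometry $Z:\RR^r\to\mc C$. The set of all such isometries contains a $\psi$-net of size at most $(3/\psi)^{Dr}$. On the event, some net element satisfies $\|\Xi Z\|\leq9\psi$.

For a fixed isometry $Z$, the $r$ columns of $\Xi Z$ are independent $N(0,I_\ell/N)$ vectors, where $\ell=D+\delta N\leq N$. Each column $\xi$ satisfies
\[
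\PP(|\xi|\leq9\psi)\leq e^{N/2}\,\EE\exp\Big(-\frac{N|\xi|^2}{162\psi^2}\Big)
=e^{N/2}\Big(1+\frac1{81\psi^2}\Big)^{-\ell/2}\leq e^{N/2}(9\psi)^\ell.
\]
A union bound completes the proof, since $27\sqrt e<45$.
\end{proof}

Put $m_0=12K^2/\delta^2$. For $m\geq m_0$, take $h=\lfloor(m-1)/K\rfloor$, so that $h\geq m/(2K)$. Let $\mc P_0$ be a uniformly distributed subspace of $\mc P$ of dimension $2\delta N$. Let the orthonormal columns of $\Gamma$ span $\mc P_0\oplus\mc P^\perp$; their number is $p=2\delta N+2N/3$. Define $\bM$ to consist of
\begin{equation}\label{e:amp}
M_1=\Gamma'F_1\Gamma\qquad\text{and}\qquad\Gamma'F_{kj}\Gamma,\quad k\leq K,\ j\leq h,
\end{equation}
together with zero matrices that bring the total to $m$.

\begin{proposition}\label{p:amp}
The matrix $M_1$ in \eqref{e:amp} has eigenvalues $1$ and $-1/2$ only, and $d(M_1)=2\delta N$. In case (S), $d(\bM)=d(M_1)$. In case (U), with probability tending to one as $N\to\infty$,
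\[
d(\bM;c_2m^{-7})\leq\frac{d(M_1)}{1+m/m_0},
\]
where $c_2>0$ is an absolute constant.
\end{proposition}

\begin{proof}
The eigenvalues $1$ and $-1/2$ have multiplicities $2\delta N$ and $2N/3$, so $d(M_1)=2\delta N$ by \eqref{e:inertia}. In case (S), the preimage under $\Gamma$ of the null coordinate subspace is null for $\bM$. Its codimension is at most $2N/3$, so $d(\bM)\geq2\delta N$. Equality follows from $d(\bM)\leq d(M_1)$.

Suppose that (U) holds. We may represent $\mc P_0$ as the kernel of a map $\Xi:\mc P\to\RR^{D+\delta N}$ distributed as in Lemma \ref{l:rand}. By the Gaussian norm bound \eqref{e:DS} below, $\PP(\|\Xi\|>3)\leq e^{-N/2}$. For a small absolute constant $c_1$, set
\[
\theta=c_1m^{-3},\qquad\eta=\frac{\epsilon\theta^2}{2h},\qquad
\psi=\frac{16\theta m^{3/2}}{\epsilon},\qquad r=\Big\lceil\frac{6KN}{\delta h}\Big\rceil.
\]
We choose $c_1$ so that
\begin{equation}\label{e:half}
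(3/\theta)^{1/2}\,45^{1/\delta}\,\psi=16\sqrt{3c_1}\;45^{1/\delta}/\epsilon\leq1/2.
\end{equation}
In particular, $\psi\leq1/2$. Also $c_2m^{-7}\leq\eta\leq1/8$, where $c_2=\epsilon c_1^2/2$.

Assume that $d(\bM;\eta)\geq r$. Then $\mc P_0\oplus\mc P^\perp$ contains an $r$-dimensional subspace $\mc U$ that is $\eta$-null for $F_1$ and all the $F_{kj}$. For a unit vector $x\in\mc U$,
\[
-\tfrac18\leq x'F_1x=\tfrac12(3|P_{\mc P}x|^2-1),
\]
so $|P_{\mc P}x|\geq1/2$. By Lemma \ref{l:cont}, all these vectors lie within $\psi/2$ of one member $\mc C$ of its family. Consequently, $P_{\mc P}\mc U$ is an $r$-dimensional subspace of $\ker\Xi$ whose unit vectors lie within $\psi$ of $P_{\mc P}\mc C$.

The family does not depend on $\Xi$, and $3KN^2/h\leq\delta Nr/2$. Lemma \ref{l:rand} and \eqref{e:half} now give
\[
\PP\big(d(\bM;\eta)\geq r\big)\leq e^{-N/2}+(3/\theta)^{3KN^2/h}\,45^{Nr}\psi^{\delta Nr}
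\leq e^{-N/2}+2^{-\delta Nr}.
\]
Outside this event,
\[
d(\bM;\eta)\leq\frac{6KN}{\delta h}\leq\frac{m_0}{2m}\,2\delta N\leq\frac{d(M_1)}{1+m/m_0}.\qedhere
\]
\end{proof}

\subsection{The hardness theorem}\label{s:main}

The three propositions lead to the main result of this work.

\begin{theorem}\label{t:hard}
There is an absolute constant $c\in(0,1)$ such that the following holds for every fixed $m\geq3$. A randomized polynomial-time algorithm maps any Boolean formula to rational symmetric $p\times p$ matrices $\bM=(M_1,\ldots,M_m)$ and an integer $d^*\geq cp$. With probability at least $0.9$:
\begin{itemize}
\item[(i)] $\|M_k\|\leq1$ for all $k$, $\|M_1^{-1}\|\leq1/c$ and $d(M_1)=d^*$;
\item[(ii)] if the formula is satisfiable, then $d(\bM)=d^*$;
\item[(iii)] if it is not satisfiable, then $d(\bM;cm^{-7})\leq d^*/(1+cm)$.
\end{itemize}
\end{theorem}

\begin{proof}
Reduce the formula to \eqref{e:gap} and apply Proposition \ref{p:base}. With probability at least $0.95$, a satisfiable formula gives case (S) and an unsatisfiable one gives case (U).

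For $m\geq m_0$, use Proposition \ref{p:amp} with $d^*=2\delta N$. Only rationality needs attention. A basis of $\mc P_0$ is obtained by orthonormalizing $2\delta N$ Gaussian vectors in $\mc P$. Since $2\delta N\leq\frac12\dim\mc P$, these vectors are well conditioned with probability tending to one. We can therefore sample a rational $\widetilde\Gamma$ with $\|\widetilde\Gamma-\Gamma\|\leq1/N$ in polynomial time, apart from an event of vanishing probability. Use $\widetilde\Gamma$ in \eqref{e:amp} and divide all matrices by two. The preimage argument for (ii) remains exact. Apart from the factor two, the matrices change by $O(1/N)$ in norm. For large $N$, this preserves the inertia of $M_1$ and gives (i) and (iii) after decreasing the constants.

For $3\leq m<m_0$, put
\[
\widetilde F_1=(F_1-F_2-\cdots-F_K)/K,\qquad\widetilde F_k=F_k/K\quad(k\geq2),\qquad\rho=\epsilon/K^2.
\]
These matrices have norm at most one and sum to $F_1/K$. Hence $d(\widetilde\bF)=d(\bF)$ and $d(\widetilde\bF;\rho)\leq d(\bF;\epsilon)$. Construct $\bQ$ from $\widetilde\bF$ by \eqref{e:Q}, and set
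\[
M_1=(Q_1-Q_2+Q_3)/3,\quad M_2=Q_2,\quad M_3=Q_3,\quad M_k=0\ \ (k>3).
\]
In the variables $a=a_{2K}$ and $y_i=a_i-a_{i+1}$, we have
\[
3z'M_1z=2\sum_{i=1}^{2K-1}\big(b_i+\ell_i(a,y)\big)'y_i+\frac2K\,a'F_1a.
\]
Here the linear maps $\ell_i$ collect the terms of $z'Q_3z$ that contain some $y_i$. The change of variables $z\mapsto(b+\ell,y,a)$ and its inverse have norms bounded in terms of $K$. Thus $\|M_1^{-1}\|$ is bounded by an absolute constant, and Sylvester's law of inertia gives
\[
d^*:=d(M_1)=(2K-1)N+N/3\geq p/3.
\]
In case (S), Proposition \ref{p:three} gives $d(\bM)=d^*$. In case (U), take the absolute constant $\eta$ from that proposition. An $\eta/5$-null subspace for $\bM$ is $\eta$-null for $\bQ$. Since $\rho\leq\delta$ and $d^*\leq2KN$,
\[
d(\bM;\eta/5)\leq(2K-1)N+D+\delta N=d^*-2\delta N\leq\frac{d^*}{1+\delta/K}.
\]
Any sufficiently small rational $c\leq\delta/(Km_0)$ now serves for both ranges of $m$.
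\end{proof}

\section{Implications for estimation and testing}\label{s:stat}

We call a procedure \emph{efficient} if it uses $T=T(p)$ observations for some polynomial $T$, reads them to polynomially many bits, and runs in randomized polynomial time. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that satisfiability has no randomized polynomial-time algorithm. For the testing problem, we use the analytic basis
\begin{equation}\label{e:trig}
\phi_k(u)=\sin(2\pi u)\cos(2\pi(k-1)u),\qquad k=1,\ldots,m,
\end{equation}
which satisfies (B). With this basis, $M(1/2)=0$, so the time $u=1/2$ imposes no constraint.

\begin{theorem}\label{t:stat}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $m\geq3$ and a basis $\phi$ satisfying (B), and let $c$ be as in Theorem \ref{t:hard}. There is $\eta>0$, depending only on $\phi$, such that the following holds for the class of models satisfying (Y) and (A).
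\begin{itemize}
\item[(i)] No efficient estimator $\widehat d$ satisfies, with probability at least $2/3$ for every model and all large $p$, both
\[
\widehat d\leq d(\bM;\eta)\qquad\text{and}\qquad\widehat d>\frac d{1+cm}\ \text{ whenever }d\geq cp.
\]
\item[(ii)] Take the basis \eqref{e:trig}, and restrict to models with $d(u)=d^*$ for all $u\neq1/2$, where $d^*\geq cp$ is given. No efficient test of
\[
H_0:\ d=d^*\qquad\text{against}\qquad H_1:\ d(\bM;\eta)\leq\frac{d^*}{1+cm}
\]
has both error probabilities at most $1/3$ over these models for all large $p$.
\item[(iii)] Without the restriction on running time, both tasks can be solved from $T\geq C'p$ observations with probability at least $1-2me^{-p}$. Here $C'$ depends only on $\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{t:hard} to a formula, making $p$ as large as needed by taking copies of $G$. For (i), simulate data with
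\[
A^2(u)=I_p+\beta\sum_{k=1}^m\phi_k(u)M_k,
\]
where $\beta>0$ is rational and $\beta\sum_k\sup|\phi_k|\leq1/2$. For (ii), use
\[
A^2(u)=I_p+\frac{\sin(2\pi u)}4\Big(M_1+\frac c{2m}\sum_{k=2}^m\cos(2\pi(k-1)u)M_k\Big).
\]
On the event in Theorem \ref{t:hard}, both covariances lie between $I_p/2$ and $3I_p/2$. The rounded observations can be sampled in polynomial time with negligible error in total variation. In the second model, the perturbation of $M_1$ has norm at most $c/2$, so it does not change the inertia. Hence $d(u)=d^*$ for all $u\neq1/2$.

In either model, the coefficient matrices are fixed positive multiples of the $M_k$. Let $\eta$ be $cm^{-7}$ times the smallest multiplier used. A satisfiable formula gives $d=d^*\geq cp$. An unsatisfiable formula gives a model whose $\eta$-null subspaces have dimension at most $d^*/(1+cm)$. Comparing $\widehat d$ with $d^*/(1+cm)$, or applying the test, would decide satisfiability with probability at least $0.9\cdot2/3-o(1)>0.55$. This contradicts $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

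For (iii), choose $C'$ so that \eqref{e:rate} gives $\max_k\|\widehat M_k-M_k\|\leq\eta/2$. Then $\widehat d=d(\widehat\bM;\eta/2)$ satisfies $d\leq\widehat d\leq d(\bM;\eta)$, and so solves both tasks.
\end{proof}

Part (i) also applies to procedures that return an $\eta$-null subspace, by taking $\widehat d$ to be its dimension. The procedure of Theorem \ref{t:upper} returns such a subspace from $O(p)$ observations. When $d\geq cp$ and $p$ is large, its dimension exceeds $d/(m+2)$. The best factor attainable efficiently thus lies between $1+cm$ and $m+2$. In part (ii), $H_0$ says precisely that a common stationary subspace of the local dimension exists.

\section{Concluding remarks}\label{s:concl}

For Gaussian models with $m+1\geq4$ known regimes, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, eigenvalue computations approximate the stationary dimension as well as any efficient method, up to an absolute constant. The obstruction is computational. It occurs for well conditioned covariances whose dimensions could be told apart from $O(p)$ observations.

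Several questions remain. The constant $c$ inherits the losses of the PCP theorem and is very small, so the exact optimal factor is not determined, even for $m=3$. Our reduction is randomized, and we do not know a deterministic one. Finally, the lower bounds leave room for efficient exact methods under additional structure, such as uncorrelated sources. They show that any such guarantee must rest on more than smoothness and the agreement of local dimensions.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:base}}\label{s:proof-base}

An $a\times b$ matrix $Z$ with independent standard normal entries satisfies
\begin{equation}\label{e:DS}
\PP(\|Z\|>\sqrt a+\sqrt b+t)\leq e^{-t^2/2},\qquad t\geq0
\end{equation}
(Davidson and Szarek (2001)). Let $W$ be a symmetric $N\times N$ matrix whose $n\times n$ block $(u,v)$ is zero unless $uv$ is an edge of $G$. On the edges, its entries are $N(0,1/n)$ and independent up to symmetry. There are at most $3n$ edges, and $\|W\|$ is at most six times the largest block norm. Hence
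\begin{equation}\label{e:Wnorm}
\PP\big(\|W\|>6(2+t)\big)\leq3ne^{-nt^2/2}.
\end{equation}

The following lemma is of the type used to construct quantum expanders. Its proof adapts the decoupling and moment comparison methods of Haagerup and Thorbj{\o}rnsen (1999) and Pisier (2014).

\begin{lemma}\label{l:tensor}
For independent copies $W_1,\ldots,W_J$ of $W$ and an absolute constant $C_0$,
\[
\EE\Big\|\frac1J\sum_{k=1}^JW_k\otimes W_k-\EE(W\otimes W)\Big\|\leq\frac{C_0}{\sqrt J}.
\]
\end{lemma}

\begin{proof}
Take further independent copies $\widetilde W_k$. Put $U_k=(W_k+\widetilde W_k)/\sqrt2$ and $V_k=(W_k-\widetilde W_k)/\sqrt2$. These are again independent copies of $W$, and
\[
W_k\otimes W_k-\widetilde W_k\otimes\widetilde W_k=U_k\otimes V_k+V_k\otimes U_k.
\]
By Jensen's inequality, the expectation in the lemma is at most $2\EE\|S\|/J$, where $S=\sum_kU_k\otimes V_k$.

Let $q=\lceil\log N\rceil$ and $\mu=\EE\tr W^{2q}$. For a word $\mathbf k=(k_1,\ldots,k_{2q})$, put $\mu(\mathbf k)=\EE\tr(W_{k_1}\cdots W_{k_{2q}})$. Wick's formula writes $\mu(\mathbf k)$ as a sum over the pairings that match equal letters. The weight of a pairing does not depend on $\mathbf k$. It is nonnegative because all covariances between entries of $W$ are nonnegative. Thus $0\leq\mu(\mathbf k)\leq\mu$. Also,
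\[
\sum_{\mathbf k}\mu(\mathbf k)=\EE\tr\Big(\sum_kW_k\Big)^{2q}=J^q\mu.
\]
Consequently, $\EE\tr S^{2q}=\sum_{\mathbf k}\mu(\mathbf k)^2\leq J^q\mu^2$, and
\[
\EE\|S\|\leq\sqrt J\,\mu^{1/q}\leq\sqrt J\,N^{1/q}\big(\EE\|W\|^{2q}\big)^{1/q}.
\]
Here $N^{1/q}\leq e$. The last factor is bounded by an absolute constant, by \eqref{e:Wnorm} and the choice of $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:base}]
Choose $J$ with $100C_0/\sqrt J\leq\delta$, and let $K=J+1$ and $\epsilon=\delta/21$. Obtain $F_{k+1}$ by rounding the entries of $W_k/20$ to accuracy $N^{-2}$, keeping symmetry and all zero blocks. Then $\|F_{k+1}-W_k/20\|\leq1/N$.

For large $n$, with probability at least $0.95$, all $\|W_k\|$ are at most $18$ and the norm in Lemma \ref{l:tensor} is at most $\delta$. This follows from \eqref{e:Wnorm} and Markov's inequality. On this event, (i) holds. For (ii), take the coordinates $(v,i)$ with $v$ in a largest independent set.

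For (iii), let $P$ be the projection onto any $\epsilon$-null subspace for $\bF$. For large $n$, we have $\|PW_kP\|\leq21\epsilon$, and hence
\[
\operatorname{vec}(P)'(W_k\otimes W_k)\operatorname{vec}(P)=\tr\big((PW_kP)^2\big)\leq\delta^2N.
\]
Since $|\operatorname{vec}(P)|^2\leq N$, the bound on the tensor average yields
\begin{equation}\label{e:mean}
\operatorname{vec}(P)'\,\EE(W\otimes W)\operatorname{vec}(P)\leq2\delta N.
\end{equation}
Put $f_v=n^{-1}\sum_iP_{(v,i),(v,i)}\in[0,1]$. The left-hand side of \eqref{e:mean} equals
\[
\frac1n\sum_{x\sim y}\big(P_{xx}P_{yy}+P_{xy}^2\big)\geq2n\sum_{uv\in E(G)}f_uf_v,
\]
where the first sum is over ordered pairs of coordinates whose vertices are adjacent. Therefore $n\sum_{uv\in E(G)}f_uf_v\leq\delta N$.

Finally, $\sum_vf_v-\sum_{uv\in E(G)}f_uf_v\leq\alpha(G)$ on $[0,1]^n$. Indeed, this function is affine in each coordinate, so it is maximized at the indicator of a vertex set. Deleting one endpoint of each edge inside that set leaves an independent set. It follows that $\tr P=n\sum_vf_v\leq n\alpha(G)+\delta N$.
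\end{proof}

\subsection{Proof of Proposition \ref{p:three}}\label{s:proof-three}

If $\mc V$ is null for $\bF$, the vectors with all $a_i\in\mc V$ and all $b_i\in\mc V^\perp$ form a null subspace for $\bQ$. Its dimension is $(2K-1)N+\dim\mc V$. The reverse inequality follows from \eqref{e:three} and \eqref{e:compact} on letting $\rho\to0$. It remains to prove \eqref{e:three}.

Put $L=4K-1$, and denote the blocks in \eqref{e:blocks} by $z_1,\ldots,z_L$. The nonzero blocks $(l,l')$ of $Q_1$, $Q_2$ and $Q_3$ have $l+l'$ equal to $4K-1$, $4K$ and $6K-1$, respectively. This allows us to replace each vector by its leading block, as in the work of Dvir and Shpilka (2011) on dimension expanders. We need an approximate version of this replacement. Set
\[
\kappa=\frac\rho{16K+1},\quad\theta_0=\frac\kappa{12},\quad\theta_{i+1}=\theta_i^3,\quad
J=\lceil L^2/\rho\rceil,\quad\eta=\theta_J,
\]
and let $\mc U$ be $\eta$-null for $\bQ$.

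\medskip\noindent\emph{Step 1: leading blocks.}
Let $P_l$ project onto the first $l$ blocks, with $P_0=0$. The maps $P_l|_{\mc U}$, $1\leq l\leq L$, have at most $L^2N$ singular values in total. For some $\theta\in\{\theta_0,\ldots,\theta_{J-1}\}$, at most $\rho N$ of them lie in $[\theta^3,\theta)$. Let $g_l$ be the number contributed by $P_l|_{\mc U}$.

Let $\mc K_l$ be spanned by the right singular vectors of $P_l|_{\mc U}$ with singular values below $\theta^3$. Let $\mc L_l$ be spanned by those with singular values at least $\theta$. Then $\mc K_0=\mc U$ and $\mc K_L=\{0\}$. The spaces $\mc Z_l=\mc K_{l-1}\cap\mc L_l$ satisfy $\dim\mc Z_l\geq\dim\mc K_{l-1}-\dim\mc K_l-g_l$, so
\begin{equation}\label{e:sumZ}
\sum_{l=1}^L\dim\mc Z_l\geq\dim\mc U-\rho N.
\end{equation}
For $z\in\mc Z_l$, we have $|P_{l-1}z|\leq\theta^3|z|$ and $|z_l|\geq(\theta-\theta^3)|z|\geq\theta|z|/2$. In particular, $\mc W_l=\{z_l:z\in\mc Z_l\}$ has the same dimension as $\mc Z_l$.

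Let $S$ be a nonzero block of $Q_j$ in position $(l,l')$, and take $z\in\mc Z_l$ and $\widetilde z\in\mc Z_{l'}$. Expand $z'Q_j\widetilde z$ in blocks. Every term other than $z_l'S\widetilde z_{l'}$ involves a block of $z$ before $l$ or a block of $\widetilde z$ before $l'$. By the Cauchy--Schwarz inequality, each of these two groups contributes at most $\theta^3|z||\widetilde z|$ in absolute value. Since $\eta\leq\theta^3$,
\begin{equation}\label{e:lead}
|z_l'S\widetilde z_{l'}|\leq3\theta^3|z||\widetilde z|\leq12\theta|z_l||\widetilde z_{l'}|\leq\kappa|z_l||\widetilde z_{l'}|.
\end{equation}

\medskip\noindent\emph{Step 2: a common subspace.}
Write $\mc A_i$ and $\mc B_i$ for the spaces $\mc W_l$ belonging to the blocks $a_i$ and $b_i$. By \eqref{e:lead}, inner products between unit vectors of $\mc B_i$ and unit vectors of $\mc A_i$ or $\mc A_{i+1}$ are at most $\kappa$ in absolute value. In particular, $\mc A_i\cap\mc B_i=\{0\}$, and $\mc A_i+\mc B_i$ has codimension $n_i=N-\dim\mc A_i-\dim\mc B_i$.

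For $x\in\mc A_{2K}$, define $x_{2K}=x$ and $x_i=P_{\mc A_i}x_{i+1}$. These vectors depend linearly on $x$, and $|x_i|\leq|x|$. Let $\mc X$ be the subspace of those $x$ for which $x_{i+1}\in\mc A_i+\mc B_i$ for all $i<2K$. By \eqref{e:sumZ},
\begin{equation}\label{e:dimX}
\dim\mc X\geq\dim\mc A_{2K}-\sum_{i=1}^{2K-1}n_i\geq\dim\mc U-\rho N-(2K-1)N.
\end{equation}
For $x\in\mc X$, write $x_{i+1}=a+b$ with $a\in\mc A_i$ and $b\in\mc B_i$. Then
\[
|b|^2=b'x_{i+1}-b'a\leq\kappa|b|(2|x|+|b|).
\]
Thus $|x_{i+1}-x_i|\leq|b|\leq4\kappa|x|$, and $|x_i-x|\leq8K\kappa|x|$ for all $i$. Applying \eqref{e:lead} to $Q_3$, we obtain, for $x,y\in\mc X$,
\[
|x'F_ky|\leq|x_k'F_ky_{2K+1-k}|+16K\kappa|x||y|\leq\rho|x||y|.
\]
Hence $\dim\mc X\leq d(\bF;\rho)$. Together with \eqref{e:dimX}, this proves \eqref{e:three}. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
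\item Agrachev, A. A. and Y. L. Sachkov (2004). \emph{Control Theory from the Geometric Viewpoint}. Springer.
\item Amer, M. (1976). \emph{Quadratische Formen \"uber Funktionenk\"orpern}. Dissertation, Universit\"at Mainz.
\item Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45, 501--555.
\item Balogh, J., R. Morris, and W. Samotij (2015). Independent sets in hypergraphs. \emph{Journal of the American Mathematical Society} 28, 669--709.
\item Barvinok, A. I. (1993). Feasibility testing for systems of real quadratic equations. \emph{Discrete \& Computational Geometry} 10, 1--13.
\item Bei, X., S. Chen, J. Guan, Y. Qiao, and X. Sun (2021). From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. \emph{SIAM Journal on Computing} 50, 924--971. arXiv:1904.03950.
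\item Belitskii, G., R. Lipyanski, and V. V. Sergeichuk (2005). Problems of classifying associative or Lie algebras and triples of symmetric or skew-symmetric matrices are wild. \emph{Linear Algebra and its Applications} 407, 249--262.
\item Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Volume I, 317--366. North-Holland.
\item Dvir, Z. and A. Shpilka (2011). Towards dimension expanders over finite fields. \emph{Combinatorica} 31, 305--320.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45, 634--652.
\item Flumian, L., M. Matilainen, K. Nordhausen, and S. Taskinen (2024). Stationary subspace analysis based on second-order statistics. \emph{Journal of Computational and Applied Mathematics} 436, 115379.
\item Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3, 95--110.
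\item Haagerup, U. and S. Thorbj{\o}rnsen (1999). Random matrices and K-theory for exact $C^*$-algebras. \emph{Documenta Mathematica} 4, 341--450.
\item Halperin, E. (2002). Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. \emph{SIAM Journal on Computing} 31, 1608--1623.
\item Hara, S., Y. Kawahara, T. Washio, P. von B\"unau, T. Tokunaga, and K. Yumoto (2012). Separation of stationary and non-stationary sources with a generalized eigenvalue problem. \emph{Neural Networks} 33, 7--20.
\item Kir\'aly, F. J., P. von B\"unau, F. C. Meinecke, D. A. J. Blythe, and K.-R. M\"uller (2012). Algebraic geometric comparison of probability distributions. \emph{Journal of Machine Learning Research} 13, 855--903.
\item Pisier, G. (2014). Quantum expanders and geometry of operator spaces. \emph{Journal of the European Mathematical Society} 16, 1183--1219. arXiv:1209.2059.
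\item Saxton, D. and A. Thomason (2015). Hypergraph containers. \emph{Inventiones Mathematicae} 201, 925--992.
\item Sundararajan, R. R., V. Pipiras, and M. Pourahmadi (2021). Stationary subspace analysis of nonstationary covariance processes: eigenstructure description and testing. \emph{Bernoulli} 27, 381--418. arXiv:1904.09420.
\item Sundararajan, R. R. and M. Pourahmadi (2018). Stationary subspace analysis of nonstationary processes. \emph{Journal of Time Series Analysis} 39, 338--355.
\item Valiant, L. G. and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47, 85--93.
\item von B\"unau, P., F. C. Meinecke, F. C. Kir\'aly, and K.-R. M\"uller (2009). Finding stationary subspaces in multivariate time series. \emph{Physical Review Letters} 103, 214101.
\item Witt, E. (1937). Theorie der quadratischen Formen in beliebigen K\"orpern. \emph{Journal f\"ur die reine und angewandte Mathematik} 176, 31--44.
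\end{list}

\end{document}
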